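# A Simpler Proof of the Generalization Error Bound for Hyperbolic Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic ordinal embedding (HOE) learns points in hyperbolic space from noisy triplet comparisons. Suzuki et al. (2021a) bounded its excess risk using decomposed Lorentz Gramian matrices and the matrix Bernstein inequality. In this paper, we prove their theorem, with smaller constants, without appealing to any matrix concentration theorem. The key observation is that the matrix of a triplet never increases the $\ell^1$-norm of a vector, while the matrix of a fresh random triplet multiplies it by at most $2/N$ on average, where $N$ is the number of entities. This reduces the random matrix in the problem to a lazy random walk on the integers. The only results we quote are McDiarmid's inequality and the contraction lemma, both of which also underlie the original proof.

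## 1. Introduction

Ordinal embedding places entities in a metric space using answers to questions of the form "which of $j$ and $k$ is closer to $i$?" Hyperbolic space suits tree-like data because the volume of its balls grows exponentially, but this capacity may also cause overfitting. Suzuki et al. (2021a) quantified the effect. For $N$ entities, $S$ comparisons and radius $R$, the leading term of their excess risk bound has order $e^{2R}\sqrt{N\ln N/S}$.

Their proof characterizes the admissible embeddings by a pair of positive semi-definite matrices, relaxes to nuclear norm balls, and arrives at the norm of a random matrix. The difficult step, bounding that norm, is delegated to the matrix Bernstein inequality, whose standard proof rests on Lieb's concavity theorem (Tropp, 2015).

In this paper, we show that this step has a short direct proof. Matrix concentration is hard in general because the summands do not commute. Here, we can bound a product of the summands one factor at a time, in whatever order they occur.

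### 1.1. Our Contributions

We prove the main theorem of Suzuki et al. (2021a) for all values of its parameters, with no additional assumption and with a smaller constant in each of its three terms. The proof consists of three short lemmas. It needs no Gramian characterization, nuclear norm or matrix variance, and no trace inequality of Lieb or Golden–Thompson type.

### 1.2. Related Work

The reduction of ordinal embedding to an eigenvalue problem is due to Jain et al. (2016) in Euclidean space and to Suzuki et al. (2021a) in hyperbolic space. Both apply the matrix Bernstein inequality. We use the triplet matrices of the latter paper, and our Lemma 1 is a coordinate version of its reduction. The underlying split into time and space parts also appears in Tabaghi and Dokmanić (2020). Suzuki et al. (2021b) treated graph embedding with negative sampling. Suzuki et al. (2023) obtained fast rates and better dependence on the radius, but their global bound has order $N/\sqrt S$ at fixed radius.

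Other routes to matrix concentration use the Golden–Thompson inequality (Ahlswede and Winter, 2002), exchangeable pairs (Mackey et al., 2014), or a matrix Khintchine inequality (Tropp, 2016). The last route is elementary, but it needs a trace inequality and a separate estimate for the sum of squares, and it gives larger constants.

Our Lemma 2 uses the classical trace moment method, including its distinction between first and repeated occurrences (Füredi and Komlós, 1981). Comparing trace moments with those of a simpler model is also a known strategy (Bandeira and van Handel, 2016). The closest statement we know is that of Boedihardjo (2015), who compares sums of positive semi-definite matrices with scalar sums under spectral norm assumptions. We pass from the trace exponential to the largest eigenvalue as Ahlswede and Winter do.

Our Lemma 3 is a form of the comparison between maximum discrepancy and Rademacher complexity of Bartlett and Mendelson (2002, Lemma 3), which Tolstikhin et al. (2015) sharpened. What we add is the $\ell^1$ argument for Lemma 2, and the observation that combining it with Lemma 3 recovers the original constants.

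## 2. Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$ and let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. The largest eigenvalue of a symmetric matrix $M$ is $\lambda_{\max}(M)$. Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs, independent of all other random variables.

### 2.1. Ordinal Embedding

Let $N\ge3$ and
$$\mathcal T=\{(i,j,k)\in[N]^3 : j<k,\ i\notin\{j,k\}\}.$$
A comparison is a pair $\xi=(t,y)$ with $t=(i,j,k)\in\mathcal T$ and $y\in\{-1,+1\}$. The label $y=-1$ reports, perhaps wrongly, that $j$ is the closer one to $i$.

### 2.2. Hyperbolic Space

For $x,x'\in\mathbb R^{1+D}$, put $\langle x,x'\rangle=-x_0x_0'+\sum_{\alpha=1}^Dx_\alpha x'_\alpha$. Hyperbolic space and its distance $d$ are given by
$$\mathbb L^D=\{x:\langle x,x\rangle=-1,\ x_0>0\},\qquad \cosh d(x,x')=-\langle x,x'\rangle .$$
The origin is $o=(1,0,\dots,0)$, so that $x_0=\cosh d(o,x)$.

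### 2.3. HOE

An embedding $z=(z_1,\dots,z_N)\in(\mathbb L^D)^N$ defines the hypothesis
$$h_z(i,j,k)=\cosh d(z_i,z_j)-\cosh d(z_i,z_k).$$
Given a loss function $\ell:\mathbb R\to\mathbb R$, put $f_z(t,y)=\ell(-y\,h_z(t))$. For identically distributed comparisons $\xi_1,\dots,\xi_S$, the empirical and expected risks are
$$\hat{\mathcal R}(z)=\frac1S\sum_{s=1}^Sf_z(\xi_s),\qquad \mathcal R(z)=\mathbb E f_z(\xi_1).$$

## 3. Finite Sample Bound for HOE

### 3.1. Assumption on the Data

**Assumption 1.** The comparisons $\xi_s=(t_s,y_s)$ are independent and identically distributed, and $t_s$ is uniform on $\mathcal T$.

The conditional law of the label is arbitrary, so the link function model of Suzuki et al. (2021a) is included.

### 3.2. Restriction on the Embedding

**Definition 1.** For $R,C\ge0$, let $\mathcal B_R^C$ be the set of $z\in(\mathbb L^D)^N$ such that
$$\max_{n\in[N]} d(o,z_n)\le R\qquad\text{and}\qquad\frac1N\sum_{n=1}^N\cosh^2d(o,z_n)\le\cosh^2C .$$

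This set is nonempty and compact. Every supremum over $z$ below is taken over it.

### 3.3. Main Result: Excess Risk

**Theorem 1.** *Suppose that Assumption 1 holds and that $\ell$ is $L$-Lipschitz. Let $B=\sup f_z(\xi)-\inf f_z(\xi)$, where $z$ ranges over $\mathcal B_R^C$ and $\xi$ over $\mathcal T\times\{-1,+1\}$. Let $\hat z$ and $z^*$ minimize $\hat{\mathcal R}$ and $\mathcal R$ on $\mathcal B_R^C$, respectively. Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathcal R(\hat z)-\mathcal R(z^*)\le 2L(\cosh^2C+\sinh^2C)\left(\sqrt{\frac{2N\ln N}{S}}+\frac{N\ln N}{2\sqrt{12}\,S}\right)+\frac{B}{\sqrt{2S}}+B\sqrt{\frac{2\ln(1/\delta)}{S}} .\tag{1}
$$

### 3.4. Comparison with the Original Bound

The bound of Suzuki et al. (2021a) is
$$
2L(\cosh^2C+\sinh^2C)\left(\sqrt{\frac{2(N+1)\ln N}{S}}+\frac{N\ln N}{\sqrt{12}\,S}\right)+2B\sqrt{\frac{2\ln(2/\delta)}{S}} .\tag{2}
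$$
Since $\frac12\le2\ln2$, each of the last two terms of (1) is at most $B\sqrt{2\ln(2/\delta)/S}$. The other terms compare directly. Hence (1) implies (2).

### 3.5. Limitation

Theorem 1 improves only the constants of (2), not its order. Our argument relies on the small absolute column sums of the triplet matrices, so it does not replace the matrix Bernstein inequality for general summands.

## 4. Proof Techniques

We state the three lemmas here and prove them in the Supplementary Materials.

### 4.1. The Difficulty and Our Solution

For $t=(i,j,k)$, define the symmetric matrix
$$A(t)=\tfrac12\left(e_i(e_k-e_j)^\top+(e_k-e_j)e_i^\top\right).$$
Extend the sample to $2S$ independent and identically distributed comparisons, and put
$$A_s=A(t_s),\qquad M=\sum_{s=1}^{2S}\sigma_sA_s .$$
The difficulty is to bound $\mathbb E\lambda_{\max}(M)$. For every $v\in\mathbb R^N$, the definition gives
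$$\|A(t)v\|_1\le|v_i|+\tfrac12\left(|v_j|+|v_k|\right).$$
For uniform $t$, a given entity equals $i$ with probability $1/N$ and belongs to $\{j,k\}$ with probability $2/N$. Therefore
$$\|A(t)v\|_1\le\|v\|_1\quad\text{for every }t,\qquad\quad \mathbb E_t\|A(t)v\|_1\le\frac2N\|v\|_1 .\tag{3}$$
Apart from symmetry, the eigenvalue estimate uses no other property of $A(t)$.

### 4.2. From the Hypothesis Function to an Eigenvalue

Writing $h_z$ in coordinates gives the following.

**Lemma 1.**
$$\mathbb E\sup_z\sum_{s=1}^{2S}\sigma_sh_z(t_s)\le N(\cosh^2C+\sinh^2C)\,\mathbb E\lambda_{\max}(M).$$

### 4.3. From the Eigenvalue to a Random Walk

By (3), each distinct matrix in a product of the $A_s$ contributes a factor of at most $2/N$, and each repetition a factor of at most $1$. Products of Bernoulli variables obey the same rule with equality.

**Lemma 2.** *Let $b_1,\dots,b_{2S}$ be independent Bernoulli variables with mean $2/N$, and let $Y=\sum_{s=1}^{2S}\sigma_sb_s$. For every integer $m\ge0$,*
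$$\mathbb E\operatorname{Tr}M^m\le N\,\mathbb EY^m .\tag{4}$$
*Consequently,*
$$\mathbb E\lambda_{\max}(M)\le2\sqrt{\frac{2S\ln N}{N}}+\frac{\ln N}{\sqrt{12}} .\tag{5}$$

### 4.4. Symmetrization on the Double Sample

The usual symmetrization produces twice a signed sum of $S$ terms, which would make the leading constant in (1) larger by a factor $\sqrt2$. We use one signed sum of $2S$ terms instead.

**Lemma 3.**
$$S\,\mathbb E\sup_z\left(\mathcal R(z)-\hat{\mathcal R}(z)\right)\le\mathbb E\sup_z\sum_{s=1}^{2S}\sigma_sf_z(\xi_s)+B\sqrt{S/2}.$$

### 4.5. Outline of the Proof of Theorem 1

McDiarmid's inequality reduces the excess risk to the expectation in Lemma 3. Contraction replaces $f_z$ by $h_z$, and Lemmas 1 and 2 bound the result. Section D gives the calculation.

## 5. Conclusion

The generalization error bound for HOE follows from scalar probability and the spectral theorem. Hyperbolic geometry enters only through the factor $\cosh^2C+\sinh^2C$ in Lemma 1. Uniform sampling enters only through the factor $2/N$ in (3).

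## References

- Ahlswede, R. and Winter, A. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48, 2002.
- Bandeira, A. S. and van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44, 2016.
- Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3, 2002.
- Boedihardjo, M. T. Maximum moments of sum of independent random matrices. arXiv:1510.01623, 2015.
- Füredi, Z. and Komlós, J. The eigenvalues of random symmetric matrices. *Combinatorica*, 1, 1981.
- Jain, L., Jamieson, K., and Nowak, R. Finite sample prediction and recovery bounds for ordinal embedding. *NIPS*, 2016.
- Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B., and Tropp, J. A. Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, 42, 2014.
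- McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.
- Suzuki, A., Nitanda, A., Wang, J., Xu, L., Cavazza, M., and Yamanishi, K. Generalization error bound for hyperbolic ordinal embedding. *ICML*, 2021a. arXiv:2105.10475.
- Suzuki, A., Nitanda, A., Wang, J., Xu, L., Yamanishi, K., and Cavazza, M. Generalization bounds for graph embedding using negative sampling: Linear vs hyperbolic. *NeurIPS*, 2021b.
- Suzuki, A., Nitanda, A., Suzuki, T., Wang, J., Tian, F., and Yamanishi, K. Tight and fast generalization error bound of graph embedding in metric space. *ICML*, 2023.
- Tabaghi, P. and Dokmanić, I. Hyperbolic distance matrices. *KDD*, 2020.
- Tolstikhin, I., Zhivotovskiy, N., and Blanchard, G. Permutational Rademacher complexity. arXiv:1505.02910, 2015.
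- Tropp, J. A. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.
- Tropp, J. A. The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*, 2016.

# Supplementary Materials

## A. Proof of Lemma 1

Fix $z\in\mathcal B_R^C$. For $\alpha=0,\dots,D$, let $x^{(\alpha)}\in\mathbb R^N$ list the $\alpha$-th coordinates of $z_1,\dots,z_N$. Definition 1 and $\langle z_n,z_n\rangle=-1$ give
$$\|x^{(0)}\|_2^2\le N\cosh^2C,\qquad\sum_{\alpha=1}^D\|x^{(\alpha)}\|_2^2=\|x^{(0)}\|_2^2-N\le N\sinh^2C .$$
We have $h_z(t)=\langle z_i,z_k\rangle-\langle z_i,z_j\rangle$ and $x^\top A(t)x=x_ix_k-x_ix_j$. Also, $\lambda_{\max}(\pm M)\ge0$ because $\operatorname{Tr}M=0$. Hence
$$
\begin{aligned}
\sum_{s=1}^{2S}\sigma_sh_z(t_s)&=\sum_{\alpha=1}^D(x^{(\alpha)})^\top Mx^{(\alpha)}-(x^{(0)})^\top Mx^{(0)}\\
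&\le N\sinh^2C\;\lambda_{\max}(M)+N\cosh^2C\;\lambda_{\max}(-M).
\end{aligned}
$$
Take the supremum over $z$ and then the expectation, noting that $-M$ has the same law as $M$. ∎

## B. Proof of Lemma 2

Fix a sequence $s_1,\dots,s_m\in[2S]$ with $q$ distinct values, and fix $n\in[N]$. Put $w_0=e_n$ and $w_r=A_{s_r}w_{r-1}$ for $r\in[m]$.

If $s_r\notin\{s_1,\dots,s_{r-1}\}$, then $A_{s_r}$ is independent of $w_{r-1}$, so (3) gives $\mathbb E\|w_r\|_1\le\frac2N\mathbb E\|w_{r-1}\|_1$. At every other step, (3) gives $\|w_r\|_1\le\|w_{r-1}\|_1$. Thus $\mathbb E\|w_m\|_1\le(2/N)^q$.

The $n$-th diagonal entry of $A_{s_m}\cdots A_{s_1}$ is a coordinate of $w_m$. Summing over $n$, we obtain
$$\mathbb E\operatorname{Tr}(A_{s_m}\cdots A_{s_1})\le N(2/N)^q=N\,\mathbb E[b_{s_1}\cdots b_{s_m}].$$
Multiply by $\mathbb E[\sigma_{s_1}\cdots\sigma_{s_m}]$, which is $0$ or $1$, and sum over all sequences. This proves (4).

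The rest is the usual scalar Bernstein calculation. Let $\theta>0$. Since $M$ and $Y$ are bounded, we may sum (4) with weights $\theta^m/m!$. Together with Jensen's inequality, this gives
$$e^{\theta\,\mathbb E\lambda_{\max}(M)}\le\mathbb E\operatorname{Tr}e^{\theta M}\le N\,\mathbb Ee^{\theta Y}=N\left(1+\tfrac2N(\cosh\theta-1)\right)^{2S}\le Ne^{\frac{4S}{N}(\cosh\theta-1)} .$$
For $u>0$, choose $\theta$ by $1/\theta=u+1/\sqrt{12}$, so that $\theta<\sqrt{12}$. Since $(2r)!\ge2\cdot12^{r-1}$ for $r\ge1$,
$$\cosh\theta-1\le\frac{\theta^2}{2(1-\theta^2/12)}\le\frac{\theta^2}{2(1-\theta/\sqrt{12})}=\frac{\theta}{2u}.$$
Taking logarithms in the exponential bound and dividing by $\theta$, we get
$$\mathbb E\lambda_{\max}(M)\le u\ln N+\frac{\ln N}{\sqrt{12}}+\frac{2S}{Nu}.$$
The choice $u=\sqrt{2S/(N\ln N)}$ gives (5). ∎

## C. Proof of Lemma 3

Subtracting a constant from $\ell$ changes neither side, so we may assume $|f_z|\le B/2$. For $a=0,\dots,2S$, put
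$$G(a)=\mathbb E\sup_z\left(\sum_{s=1}^{a}f_z(\xi_s)-\sum_{s=a+1}^{2S}f_z(\xi_s)\right).$$
Moving the expectation over $\xi_1,\dots,\xi_S$ inside the supremum shows that
$$G(S)\ge S\,\mathbb E\sup_z\left(\mathcal R(z)-\hat{\mathcal R}(z)\right).$$
Flipping one sign changes the sum by at most $B$, so $|G(a)-G(S)|\le B|a-S|$.

Let $K$ be the number of plus signs among $\sigma_1,\dots,\sigma_{2S}$. It has mean $S$ and variance $S/2$. Conditioning on the signs and using that the $\xi_s$ are exchangeable, we obtain
$$\mathbb E\sup_z\sum_{s=1}^{2S}\sigma_sf_z(\xi_s)=\mathbb EG(K)\ge G(S)-B\,\mathbb E|K-S|\ge G(S)-B\sqrt{S/2}.$$
The last two displays prove the lemma. ∎

## D. Proof of Theorem 1

We quote two textbook results.

**Bounded differences** (McDiarmid, 1989). Let $\Psi$ be a function of $S$ independent random variables that changes by at most $c$ when any one argument is changed. Then $\Psi\le\mathbb E\Psi+c\sqrt{S\ln(1/\delta)/2}$ with probability at least $1-\delta$.

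**Contraction** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). If $U\subset\mathbb R^n$ is nonempty and bounded and $\varphi_1,\dots,\varphi_n:\mathbb R\to\mathbb R$ are $L$-Lipschitz, then
$$\mathbb E\sup_{u\in U}\sum_{s=1}^n\sigma_s\varphi_s(u_s)\le L\,\mathbb E\sup_{u\in U}\sum_{s=1}^n\sigma_su_s .$$

Since $\hat{\mathcal R}(\hat z)\le\hat{\mathcal R}(z^*)$, the excess risk is at most
$$\Psi=\sup_z\left(\mathcal R(z)-\hat{\mathcal R}(z)\right)+\left(\hat{\mathcal R}(z^*)-\mathcal R(z^*)\right).$$
Changing one comparison changes $\Psi$ by at most $2B/S$. Hence, with probability at least $1-\delta$,
$$\mathcal R(\hat z)-\mathcal R(z^*)\le\mathbb E\Psi+B\sqrt{\frac{2\ln(1/\delta)}S}.$$
The second term of $\Psi$ has mean zero. To the first term we apply Lemma 3, then contraction conditionally on the comparisons with $\varphi_s(u)=\ell(-y_su)$, and then Lemma 1:
$$
\begin{aligned}
\mathbb E\Psi&\le\frac LS\,\mathbb E\sup_z\sum_{s=1}^{2S}\sigma_sh_z(t_s)+\frac B{\sqrt{2S}}\\
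&\le\frac{LN}{S}(\cosh^2C+\sinh^2C)\,\mathbb E\lambda_{\max}(M)+\frac B{\sqrt{2S}} .
\end{aligned}
$$
Substituting (5) gives (1). ∎
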